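\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nnz}{\textup{nnz}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\Tr}{\textup{Tr}}
\newcommand{\cost}{\textup{cost}}
\newcommand{\opt}{\textup{OPT}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\textup{F}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ks}{\kappa^\star}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}
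\newcommand{\mH}{\mathbf{H}}\newcommand{\mJ}{\mathbf{J}}\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mP}{\mathbf{P}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mD}{\boldsymbol{\Delta}}\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\mSig}{\boldsymbol{\Sigma}}
\newcommand{\tU}{\widetilde{\mU}}\newcommand{\tK}{\widetilde{\mK}}\newcommand{\tQ}{\widetilde{\mQ}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\Solve}{\mathsf{Solve}}

\title{Near-Optimal Diagonal Preconditioning at the Cost of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
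Rescaling the rows or columns of a matrix can greatly reduce its condition number. Jambulapati, Li, Musco, Sidford and Tian showed that a constant-factor optimal rescaling of $\mA\in\R^{n\times d}$ can be found in $\tO(\nnz(\mA)\cdot(\ks)^{1.5})$ time, where $\ks$ is the best attainable condition number. In this paper, we give algorithms whose dependence on $\ks$ is only polylogarithmic.

First, we compute a $(1+\eps)$-optimal row scaling in $\tO(nd+d^\omega)$ time, where $\omega>2$ is any exponent at which matrices can be multiplied. For tall dense matrices, this is nearly linear in the input size. Second, we compute a $(1+\eps)$-optimal column scaling in $\tO(\nnz(\mA)+d^\omega)$ time. Both results come from a reweighting method that controls its own width by calling itself in a random subspace of smaller dimension.

Finally, we obtain the runtime $\tO(nd+d^\omega)$ for all mixed packing and covering semidefinite programs with rank-one constraint matrices.
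\end{abstract}

\section{Introduction}

Let $\mA$ be an $n\times d$ matrix of rank $d$. The condition number $\kappa(\mA^\top\mA)$, the ratio of the extreme eigenvalues of $\mA^\top\mA$, governs how fast iterative methods solve regression problems in $\mA$ and how sensitive the solutions are to noise. It also depends on the scales of the rows and columns of $\mA$, which are often arbitrary.

Choosing these scales optimally is a semidefinite program (SDP). One can pass it to a general SDP solver, which takes far more than linear time. One can also use the specialized solver of \cite{JLMST}, which takes nearly-linear time only when the optimal condition number is small. In this paper, we show that a near-optimal scaling can always be found in about the time that sketching algorithms take to solve one dense least squares problem.

\subsection{Problem statement}

We study the two problems formulated in \cite{JLMST}.

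\medskip\noindent\textbf{Outer scaling.} The input is a positive definite $\mK\in\R^{d\times d}$, given explicitly or as $\mA^\top\mA$. We seek a positive diagonal $\mW$ for which $\kappa(\mW^{1/2}\mK\mW^{1/2})$ is small. This rescales the columns of $\mA$, and is the classical diagonal preconditioning problem.

\medskip\noindent\textbf{Inner scaling.} The input is $\mA$. We seek a nonnegative diagonal $\mW$ for which $\kappa(\mA^\top\mW\mA)$ is small. This reweights the rows of $\mA$. For instance, if some unknown subset of the rows is well-conditioned, an optimal inner scaling does at least as well as that subset.

\subsection{Our contributions}

\begin{definition}[Optimal scaled condition numbers]
With $\mW$ ranging over nonnegative diagonal matrices, let
\[\ks_o(\mK):=\min_{\mW}\kappa(\mW^{1/2}\mK\mW^{1/2})\quad\text{and}\quad\ks_i(\mA):=\min_{\mW}\kappa(\mA^\top\mW\mA).\]
\end{definition}

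Writing $\ks$ for the relevant optimum, the main theorem of \cite{JLMST} approximates either problem to a constant factor in time $\tO(\nnz(\mA)\cdot(\ks)^{1.5})$. The later work \cite{JLMSST} has the same bound. Both papers show that a conjectured SDP solver would give $\tO(\nnz(\mA)\cdot\sqrt{\ks})$.

Fix any constant $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. By \cite{Ope26} (see also \cite{DLSW}), every $\omega>9/4$ qualifies. Our main result is the following.

\begin{theorem}[informal, see Theorems~\ref{thm:inner} and~\ref{thm:outer}]\label{thm:intro}
For full-rank $\mA\in\R^{n\times d}$ with $n\ge d$, a randomized algorithm finds, with high probability, a diagonal $\mW$ with $\kappa(\mA^\top\mW\mA)\le(1+\eps)\ks_i(\mA)$ in time
\[\tO(nd+d^\omega).\]
A diagonal $\mW$ with $\kappa(\mW^{1/2}\mA^\top\mA\mW^{1/2})\le(1+\eps)\ks_o(\mA^\top\mA)$ can be found in time $\tO(\nnz(\mA)+d^\omega)$.
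\end{theorem}

Here $\tO$ hides factors polynomial in $\eps^{-1}$ and in the logarithms of $n$, $\ks$ and the inverse failure probability. For dense $\mA$ with $n\ge d^{\omega-1}$, both runtimes are nearly linear. They save the whole factor $(\ks)^{1.5}$ over \cite{JLMST,JLMSST}, and a factor $\sqrt{\ks}$ over the conditional bounds of those papers. For outer scaling, the same holds whenever $\nnz(\mA)\ge d^\omega$. In Section~\ref{sec:apps}, we extend the result to rank-one mixed packing and covering SDPs.

Theorem~\ref{thm:intro} does not improve on \cite{JLMST} for every input. When $\ks$ is small and $\mA$ is sparse or nearly square, the earlier runtime can be lower. Our hidden factors have large degree, and we have not tried to reduce it. We count exact arithmetic operations and do not analyze bit complexity.

\subsection{Our techniques}

Outer scaling reduces to inner scaling of a square matrix, so we discuss the latter. We run a descent method on a Schatten-norm version of the condition number, for polylogarithmically many steps. Each step considers adding row weights $v$ to the current solution. The benefit at the bottom of the spectrum is the optimal value of a ridge regression with weights $v$, which we call the \emph{energy} of $v$. The harm at the top is a convex \emph{cost}. We must either find $v$ whose energy pays for its cost, or find a regression solution with small residuals on all rows. The latter certifies that the current scaling is near-optimal.

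The natural method repeatedly increases the weights of rows with large residuals. Its iteration count is proportional to the largest residual, or \emph{width}, which is $\tO(\sqrt d)$ after a preliminary rescaling. We arrange for each run of the method to see only a polylogarithmic width $\rho$. Before every iteration, it calls itself with a tolerance $\rho$ times larger, in a random subspace of $\rho$ times smaller dimension. If the call returns weights, they have small $\ell_1$ norm. Their energy then carries over from the subspace, even though they were chosen after the subspace was drawn (Lemma~\ref{lem:transfer}). Otherwise, the call returns a correction that removes the large residuals.

A correction found in a random subspace is noisy, and may lead us to increase weights that contribute no energy. To limit the loss, rows that are expensive for the top of the spectrum grow more slowly. The analysis then involves the highest price that each row ever had. Since matrix powers are not operator monotone, prices can fall as well as rise, and we control them by a maximal inequality (Lemma~\ref{lem:prices}).

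At depth $\ell$, only $\tO(n\rho^{-2\ell})$ rows have residuals above the tolerance, and the dimension is $\tO(d\rho^{-\ell})$. An iteration there takes time $\tO(nd\rho^{-2\ell}+d^\omega\rho^{-(\omega-1)\ell})$. The recursion branches by less than $\rho^{\omega-1}$, so each depth takes total time $\tO(nd+d^\omega)$.

\subsection{Related work}

Guarantees for Jacobi scaling go back to \cite{vdS}, and \cite{JLMST} showed that it attains $(\ks_o)^2$, which is tight up to a constant. SDP-based methods for optimal scaling are developed in \cite{QGHYZ,GQUY}. General SDP solvers reach high accuracy, which ours does not. For outer scaling, \cite{JKLPS} gives time $\tO(d^{3.5})$, and the recent sparse solver of \cite{SZ} lowers the exponent to about $2.9$. For inner scaling, their bounds are superquadratic in $n$.

\medskip\noindent\textbf{Reweighting methods.} Increasing only those weights whose covering benefit exceeds their packing cost is the approach of \cite{You}. Energy arguments and width reduction come from \cite{CKMST,CMMP}, and our comparison of energy gained with weight added follows \cite{EV}. Our preliminary rescaling plays the role that Lewis weight overestimates play in \cite{JLS,ENV}. Lieb--Thirring inequalities and Schatten potentials were used for packing SDPs in \cite{ALO} and \cite{JLT}, respectively.

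\medskip\noindent\textbf{Cheaper iterations.} Nearly-linear runtimes for tall dense linear programs were obtained in \cite{BLSS,BLL}, and we borrow the standard tree of sketches from that line of work. Width reduction is combined with inverse maintenance in \cite{AJK}; our algorithm maintains no inverse. Lemma~\ref{lem:transfer} uses Maurey's sampling argument, in the form of Oliveira's transfer principle \cite{Oli}. The chaining in Lemma~\ref{lem:prices} is that of the Rademacher--Menshov theorem. To our knowledge, the recursion that combines these tools is new.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Arithmetic operations, roots and Gaussian samples have unit cost. We fix $\eps,\delta\in(0,\frac12)$, and write $\ks=\ks_i(\mA)$ for the matrix being inner scaled. All parameters are expressed through one odd integer
\[p=\Theta\left(\eps^{-1}\log(n\ks/\delta)\right),\]
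with a sufficiently large constant depending on $\omega$. We freely use that $p$ exceeds any fixed constant, that $d^{1/p}\le2$, and that $\poly(n,\ks,p)\le2^{p/2}$. From now on $\tO$ hides $\poly(p)$ factors. \emph{With high probability} means with probability $1-\poly(n,p)e^{-p}$, which is at least $1-\delta$.

\paragraph{Matrices.} The operator, Frobenius and Schatten-$p$ norms are $\norm{\cdot}_2$, $\fro{\cdot}$ and $\norm{\cdot}_p$. The trace inner product is $\ip{\cdot}{\cdot}$. For $\mM\succ0$, we let $\norm{\mY}_{\mM}^2:=\Tr(\mY\mM\mY^\top)$ and $\kappa_p(\mM):=\norm{\mM}_p\norm{\mM^{-1}}_p\ge\kappa(\mM)$. For $d\times d$ matrices $\mM\succ0$, the power mean inequality gives
\begin{equation}\label{eq:powermean}
\Tr\,\mM^{p-1}\le d^{1/p}\norm{\mM}_p^{p-1},\qquad \Tr\,\mM^{p+1}\ge d^{-1/p}\norm{\mM}_p^{p+1}.
\end{equation}
Inverses and Cholesky factors of such matrices take time $O(d^\omega)$ \cite{BH}. The rows of $\mA$ are $a_i$, and $\cM(w):=\sum_iw_ia_ia_i^\top$. For weight vectors $v$, we write $\mV$ for the corresponding diagonal matrix.

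\paragraph{Technical facts.} We use the following standard results.

\begin{fact}[Subspace embeddings \cite{Woo,Coh}]\label{fact:embed}
Fix a $k$-dimensional subspace and $\zeta,\gamma\in(0,\frac12)$. With probability $1-\gamma$, each of the following matrices $\mPi$ preserves all squared norms in the subspace to within $1\pm\zeta$:
\begin{enumerate}
\item[(a)] a matrix with $r\ge C\zeta^{-2}(k+\log\frac1\gamma)$ rows and independent $\mathcal N(0,\frac1r)$ entries, for a universal $C$;
\item[(b)] a sparse embedding with $O(\zeta^{-2}k\log\frac k\gamma)$ rows and $O(\zeta^{-1}\log\frac k\gamma)$ nonzeros per column.
\end{enumerate}
\end{fact}

We call the case $k=1$ of (a) a \emph{JL estimate}. Applied to each column of a matrix, it also estimates the Frobenius norm. Rescaling makes its error one-sided.

\begin{fact}[Row sampling \cite{SS,CLM}]\label{fact:sample}
Let $w\ge0$ with $\cM(w)\succ0$, and let $\zeta=p^{-O(1)}$. In time $\tO(\nnz(\mA)+d^\omega)$, with high probability, one can compute factor-$2$ approximations to all $a_i^\top\cM(w)^{-1}a_i$, and a vector $w'\ge0$ with $\tO(d)$ nonzeros such that $\cM(w)\preceq\cM(w')\preceq(1+\zeta)\cM(w)$.
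\end{fact}

\begin{fact}[Gaussian matrices \cite{DS}]\label{fact:gauss}
A $k\times k'$ matrix of independent standard Gaussians has operator norm at most $\sqrt k+\sqrt{k'}+t$ with probability at least $1-e^{-t^2/2}$.
\end{fact}

\begin{fact}[Lieb--Thirring \cite{LT}]\label{fact:lt}
For $\mX,\mY\succeq0$, we have $\Tr(\mX^{1/2}\mY\mX^{1/2})^p\le\Tr(\mX^p\mY^p)$.
\end{fact}

The next lemma is also standard. We prove it in Appendix~\ref{app:tree}.

\begin{lemma}[Heavy rows]\label{lem:tree}
A matrix $\mB\in\R^{n\times d}$ with rows $b_i$ can be preprocessed in time $\tO(nd)$ to support, with high probability, $\poly(n,p)$ queries of the following form. Given $\tau>0$ and $\mF$ with $\tO(1)$ rows, list all $i$ with $\norm{\mF b_i}_2\ge\tau$, in time $\tO(d+d\tau^{-2}\sum_i\norm{\mF b_i}_2^2)$. Queries may depend on earlier answers.
\end{lemma}

\section{A recursive solver for a local packing-covering problem}\label{sec:local}

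In this section, we solve the problem that arises in one descent step. We define it in Section~\ref{ssec:problem} and prove two lemmas in Section~\ref{ssec:tools}. We then analyze the solver in Section~\ref{ssec:solver} and implement it in Section~\ref{ssec:impl}.

\subsection{The local problem}\label{ssec:problem}

Fix a matrix $\mB\in\R^{n\times d}$ with nonzero rows $b_i$, a vector $x\in[0,p^3]^n$, and a matrix $0\prec\mM\preceq\id$ such that
\begin{equation}\label{eq:centered}
b_i^\top\mM^{-1}b_i\le D\ \text{ for all }i,\qquad\mB^\top\mB\preceq N\mM,\qquad\text{where }D:=p^{36}d,\quad N:=p^{36}n.
\end{equation}
Let $\cB(v):=\sum_iv_ib_ib_i^\top$. We measure vectors $f\in\R^n$ in the norm
\[\norm{f}_\star:=\max\Big\{\Big(\sum_iv_if_i^2\Big)^{1/2}:v\ge0,\ \cB(v)\preceq\id\Big\},\]
which is monotone in each $|f_i|$.

For $\mZ\in\R^{d\times d}$, $\mR\in\R^{d\times k}$ and $v\in\R^n_{\ge0}$, the \emph{energy} is
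\[\cE_{\mZ,\mR}(v):=\min_{\mU\in\R^{d\times k}}F_v(\mU),\qquad F_v(\mU):=\fro{\mU}^2+\sum_iv_i\norm{(\mZ+\mU\mR^\top)b_i}_2^2.\]
We drop the subscripts when they are clear. The energy is concave and nondecreasing in $v$, and $\cE(0)=0$. Let $\mU_v$ be the minimizer and $\mK_v:=\id+\mR^\top\cB(v)\mR$. Then $F_v(\mU)=\cE(v)+\norm{\mU-\mU_v}_{\mK_v}^2$, so for $\xi\ge0$,
\begin{equation}\label{eq:increment}
\cE(v+\xi)-\cE(v)=\min_{\mU}\Big\{\norm{\mU-\mU_v}_{\mK_v}^2+\sum_i\xi_i\norm{(\mZ+\mU\mR^\top)b_i}_2^2\Big\}.
\end{equation}
The usual formula for the value of ridge regression, applied to each row of $\mU$, gives
\begin{equation}\label{eq:closed}
\cE_{\mZ,\mR}(v)=\Tr\Big[\mZ\mB^\top\mV^{1/2}\big(\id+\mV^{1/2}\mB\mR\mR^\top\mB^\top\mV^{1/2}\big)^{-1}\mV^{1/2}\mB\mZ^\top\Big].
\end{equation}

The solver uses the parameters
\[\eta:=p^{-3},\qquad\rho:=p^{\lceil20/(\omega-2)\rceil},\qquad T:=\rho p^5.\]
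Note that $\rho\ge\rho^{\omega-2}\ge p^{20}$. Let $L$ be the least integer with $\rho^{2L}\ge D$, so $1\le L\le p$. At depth $0\le\ell\le L$, the tolerance, dimension and energy target are
\[\tau_\ell:=\rho^\ell,\qquad k_\ell:=\rho^{2L-\ell},\qquad g_\ell:=p^{-24}(\rho p^{13})^{-\ell}.\]
Thus $d\le k_0=\tO(d)$, and every $k_\ell\ge\rho$. The cost of weights $v$ at depth $\ell$ is
\[\cost_\ell(v):=\sum_iv_i\Big(x_i^2+\frac{\tau_\ell^2}4\Big)+p^{-11}\norm{\cB(v)}_p.\]

\begin{definition}[Local problem]\label{def:local}
A pair $\mZ\in\R^{d\times d}$, $\mR\in\R^{d\times k_\ell}$ is \emph{admissible at depth $\ell$} if
\[\norm{\mZ}_{\mM}\le2-2^{-\ell},\qquad\norm{\mM^{1/2}\mR}_2^2\le(9\rho)^\ell,\qquad\norm{\mR^\top b_i}_2^2\le(1+\eta)^\ell D\ \text{ for all }i.\]
A \emph{primal solution} is a vector $v\ge0$ with
\[\cE_{\mZ,\mR}(v)\ge g_\ell\quad\text{and}\quad\cost_\ell(v)\le(1+10\eta)^{L-\ell}g_\ell.\]
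A \emph{dual solution} is a matrix $\mU$ with $\fro{\mU}\le2\sqrt{g_\ell}$ such that, for some $f\ge0$ with $\norm{f}_\star\le(L-\ell)p^{-2}$,
\[\norm{(\mZ+\mU\mR^\top)b_i}_2\le(1+\eta)x_i+4\tau_\ell+f_i\quad\text{for all }i.\]
\end{definition}

The vector $f$ appears only in the analysis. We will use that $(1+10\eta)^L\le1+\frac1p$.

\subsection{Packing prices and random subspaces}\label{ssec:tools}

For $\mP\succ0$, define $\mX(\mP):=\mP^{(p-1)/2}/\fro{\mP^{(p-1)/2}}$. We regard $\norm{\mX(\mP)b_i}_2$ as the price of adding row $i$ to $\mP$. The first lemma shows that prices bound the growth of $\norm{\mP}_p$, and that their running maxima are small.

\begin{lemma}\label{lem:prices}
\textup{(a)} If $\mP\succ0$ and $0\preceq\mD\preceq\frac1p\mP$, then $\norm{\mP+\mD}_p\le\norm{\mP}_p+4\ip{\mX(\mP)^2}{\mD}$.

\textup{(b)} If $0\prec\mP_0\preceq\mP_1\preceq\dots\preceq\mP_m\preceq e^p\mP_0$ and $m<2^p$, then the vector $f$ with entries $f_i=\max_t\norm{\mX(\mP_t)b_i}_2$ has $\norm{f}_\star\le2p^2$.
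\end{lemma}

\begin{proof}
(a) Let $\mE=\mP^{-1/2}\mD\mP^{-1/2}$. Since $(1+s)^p\le1+2ps$ on $[0,\frac1p]$, Fact~\ref{fact:lt} gives
\[\Tr(\mP+\mD)^p\le\Tr\big(\mP^p(\id+\mE)^p\big)\le\Tr\,\mP^p+2p\ip{\mP^{p-1}}{\mD}.\]
By concavity of the $p$th root, $\norm{\mP+\mD}_p\le\norm{\mP}_p+2\ip{\mP^{p-1}}{\mD}/\norm{\mP}_p^{p-1}$. The claim follows because $\Tr\,\mP^{p-1}\le2\norm{\mP}_p^{p-1}$ by \eqref{eq:powermean}.

(b) Let $q=\frac{p-1}2$, $\mX_t=\mX(\mP_t)$ and $\lambda_t=\log\Tr\,\mP_t^{2q}$. Eigenvalues are monotone in the Loewner order, so $\lambda_t$ is nondecreasing and $\lambda_m-\lambda_0\le p^2$. Let $s\le t$, and let $z$ be a unit eigenvector of $\mP_s$ with eigenvalue $\sigma$. Jensen's inequality gives $z^\top\mP_t^qz\ge(z^\top\mP_tz)^q\ge\sigma^q$. Summing over an eigenbasis yields $\ip{\mP_s^q}{\mP_t^q}\ge\Tr\,\mP_s^{2q}$, and hence
\begin{equation}\label{eq:orth}
\fro{\mX_t-\mX_s}^2=2-2\ip{\mX_s}{\mX_t}\le2-2e^{-(\lambda_t-\lambda_s)/2}\le\lambda_t-\lambda_s.
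\end{equation}
For $0\le j<p$, let $\mathcal I_j$ consist of the intervals $[r2^j,(r+1)2^j]\subseteq[0,m]$ with $r$ an integer, and set
\[f^{(j)}_i:=\Big(\sum_{[s,t]\in\mathcal I_j}\norm{(\mX_t-\mX_s)b_i}_2^2\Big)^{1/2}.\]
Every $[0,t]$ splits into such intervals, at most one for each $j$. Thus $f_i\le\norm{\mX_0b_i}_2+\sum_jf_i^{(j)}$. If $\cB(v)\preceq\id$, then $\sum_iv_i\norm{\mY b_i}_2^2\le\fro{\mY}^2$ for every $\mY$. So \eqref{eq:orth} telescopes to $\norm{f^{(j)}}_\star^2\le p^2$, and $\norm{f}_\star\le1+p\cdot p$.
\end{proof}

The second lemma shows that passing to a random subspace cannot create energy for weights of small $\ell_1$ norm. It holds for all such weights at once.

\begin{lemma}\label{lem:transfer}
Let $\mR\in\R^{d\times k}$ satisfy $\norm{\mR^\top b_i}_2^2\le2D$ for all $i$. Let $\mG\in\R^{k\times k'}$ have independent $\mathcal N(0,\frac1{k'})$ entries, where $k'\ge p^9$. With high probability, for all $\mZ$ and all $v\ge0$ with $D\norm{v}_1\le k'/p^9$,
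\[\cE_{\mZ,\mR\mG}(v)\le(1+\eta)\,\cE_{\mZ,\mR}(v).\]
\end{lemma}

\begin{proof}
Let $\mC=\mB\mR$ and $m=\lfloor k'/p^8\rfloor\ge p$. Apply Fact~\ref{fact:embed}(a) with $\zeta=\eta/2$ and $\gamma=n^{-m}e^{-p}$, and take a union bound. With high probability, $\mG^\top$ preserves squared norms to within $1\pm\eta/2$ on the span of any $m$ rows of $\mC$. Then
\[\mSig:=(1+\eta)\mC\mG\mG^\top\mC^\top-\mC\mC^\top\]
has a nonnegative quadratic form on $m$-sparse vectors, and $\mSig_{ii}\le4\eta D$.

For nonzero $z\in\R^n$, let $\hat z$ be the average of $m$ independent random vectors, each equal to $\norm{z}_1\,\textup{sign}(z_i)e_i$ with probability $|z_i|/\norm{z}_1$. Since $\hat z$ is $m$-sparse,
\[0\le\mathbb E[\hat z^\top\mSig\hat z]\le\Big(1-\frac1m\Big)z^\top\mSig z+\frac{4\eta D}m\norm{z}_1^2.\]
Take $z=\mV^{1/2}y$, so that $\norm{z}_1^2\le\norm{v}_1\norm{y}_2^2$. As $4D\norm{v}_1\le m-1$, we obtain $\mV^{1/2}\mSig\mV^{1/2}\succeq-\eta\id$. Equivalently,
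\[\id+\mV^{1/2}\mC\mC^\top\mV^{1/2}\preceq(1+\eta)\big(\id+\mV^{1/2}\mC\mG\mG^\top\mC^\top\mV^{1/2}\big).\]
Inverting both sides and using \eqref{eq:closed} completes the proof.
\end{proof}

\subsection{Reducing the width recursively}\label{ssec:solver}

The solver is Algorithm~\ref{alg:solve}. It uses two kinds of approximation, which we compute in Section~\ref{ssec:impl}. First, for the current weights $v$, it needs $\tU\in\R^{d\times k_\ell}$, $\mJ\in\R^{k_\ell\times k_\ell}$ and a number $\widehat\cE$ with
\begin{equation}\label{eq:approx}
\begin{gathered}
\norm{\tU-\mU_v}_{\mK_v}^2\le\rho^{-2}\cE(v),\qquad(1-\eta)\cE(v)\le\widehat\cE\le\cE(v),\\
\norm{\mJ}_2\le1,\qquad(1+\eta)^{-1}\id\preceq\mJ^\top\mK_v\mJ\preceq2\id.
\end{gathered}
\end{equation}
Second, for a matrix $\mU'$ and $\mP_v:=g_\ell\id+\cB(v)$, it needs estimates of the residuals and prices with
\begin{equation}\label{eq:estimates}
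\hat y_i\le\norm{(\mZ+\mU'\mR^\top)b_i}_2\le(1+\eta)\hat y_i,\qquad\tfrac12\hat c_i\le\norm{\mX(\mP_v)b_i}_2\le\hat c_i.
\end{equation}

\begin{algorithm}[ht]
\caption{$\Solve(\ell,\mZ,\mR)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE \textbf{if} $\ell=L$ \textbf{then return} the dual solution $\mU=0$
\STATE $v\gets0$, $\nu\gets g_\ell/(ND)$
\LOOP
\STATE Compute $\tU$, $\mJ$, $\widehat\cE$ satisfying \eqref{eq:approx}
\STATE \textbf{if} $\widehat\cE\ge g_\ell$ \textbf{then return} the primal solution $(g_\ell/\widehat\cE)\,v$
\STATE Draw $\mG\in\R^{k_\ell\times k_{\ell+1}}$ with independent $\mathcal N(0,1/k_{\ell+1})$ entries
\STATE Call $\Solve(\ell+1,\ \mZ+\tU\mR^\top,\ \mR\mJ\mG)$
\IF{the call returns a primal solution $\xi$}
\STATE $v\gets v+\xi$ \hfill (\emph{boost step})
\ELSE
\STATE $\mU'\gets\tU+\mY(\mJ\mG)^\top$, where $\mY$ is the dual solution returned
\STATE With estimates satisfying \eqref{eq:estimates}, let $s_i=\hat y_i-x_i$ and $\pi_i=\tau_\ell+p^{-5}\hat c_i$
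\STATE Let $\theta_i=\min\{1,s_i/(\rho\pi_i)\}$ if $s_i\ge\pi_i$, and $\theta_i=0$ otherwise
\STATE $v_i\gets v_i+\eta\theta_i(v_i+\nu)$ for all $i$ \hfill (\emph{growth step})
\STATE \textbf{if} this is growth step $T$ \textbf{then return} the average of the $T$ matrices $\mU'$ as a dual solution
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:correct}
Let $(\mZ,\mR)$ be admissible at depth $\ell$. With high probability, Algorithm~\ref{alg:solve} makes only admissible recursive calls, and returns a valid primal or dual solution within $\rho p^{14}$ iterations of its loop. Every $\mU'$ that it forms has $\norm{\mZ+\mU'\mR^\top}_{\mM}\le2$.
\end{proposition}

\begin{proof}
We assume that each draw of $\mG$ satisfies the conclusion of Lemma~\ref{lem:transfer} for the matrix $\mR\mJ$, as well as
\begin{equation}\label{eq:G}
\norm{\mG}_2^2\le9\rho,\qquad\norm{(\mR\mJ\mG)^\top b_i}_2^2\le(1+\eta)\norm{\mR^\top b_i}_2^2\ \text{ for all }i.
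\end{equation}
These bounds hold with high probability by Facts~\ref{fact:gauss} and~\ref{fact:embed}(a), since $\norm{\mJ}_2\le1$. The iteration bound limits the whole recursion to $O(\rho^{2L})=\tO(d)$ draws before any failure, so a union bound applies.

We use downward induction on $\ell$. If $\ell=L$, then $\norm{\mZ b_i}_2\le\norm{\mZ}_{\mM}\sqrt D\le2\tau_L$, so $0$ is a dual solution. Let $\ell<L$, and write $g=g_\ell$, $g'=g_{\ell+1}$, $\tau=\tau_\ell$ and $\alpha=(1+10\eta)^{L-\ell-1}$. Since $\fro{\mB\mR}^2\le2nD$ and $\mB^\top\mB\preceq N\id$, the choice of $\nu$ gives
\begin{equation}\label{eq:nu}
\mR^\top\cB(v+\nu\mathbf 1)\mR\preceq\mK_v,\qquad\cB(v+\nu\mathbf 1)\preceq\mP_v.
\end{equation}
We compare the energy with the potential
\[\Phi(v):=\sum_iv_i\Big(x_i^2+\frac{\tau^2}4\Big)+p^{-11}\norm{\mP_v}_p.\]
It satisfies $\Phi(v)\ge\cost_\ell(v)$ and $\Phi(0)\le\eta g$.

\paragraph{Recursive calls.} In an iteration that does not return on Line 5, we have $\cE(v)\le2g$. Hence $\fro{\mU_v}\le\sqrt{2g}$. By \eqref{eq:approx} and $\rho\ge p^{20}$,
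\begin{equation}\label{eq:tUclose}
\norm{\tU-\mU_v}_{\mK_v}\le\eta\sqrt{g'}.
\end{equation}
As $\mK_v\succeq\id$, it follows that $\fro{\tU}\le2\sqrt g$. Every $\mU$ with $\fro{\mU}\le2\sqrt g$ satisfies
\begin{equation}\label{eq:drift}
\norm{\mZ+\mU\mR^\top}_{\mM}\le2-2^{-\ell}+2\sqrt{g(9\rho)^\ell}\le2-2^{-\ell-1}.
\end{equation}
Together with \eqref{eq:G}, this shows that the call on Line 7 is admissible. By induction its output is valid. If the output is a dual solution $\mY$, then \eqref{eq:approx} and \eqref{eq:G} give $\norm{\mY(\mJ\mG)^\top}_{\mK_v}^2\le2\cdot9\rho\cdot4g'$. With \eqref{eq:tUclose}, this yields
\begin{equation}\label{eq:Uclose}
\norm{\mU'-\mU_v}_{\mK_v}^2\le81\rho g'\le p^{-12}g.
\end{equation}
In particular $\fro{\mU'}\le2\sqrt g$, and \eqref{eq:drift} proves the last claim of the proposition.

\paragraph{Boost steps.} The vector $\xi$ has $\cost_{\ell+1}(\xi)\le\alpha g'\le2g'$. Therefore
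\[D\norm{\xi}_1\le8g'\rho^{2L-2\ell-2}\le k_{\ell+1}/p^9,\]
and Lemma~\ref{lem:transfer} gives $\cE_{\mZ+\tU\mR^\top,\,\mR\mJ}(\xi)\ge g'/(1+\eta)$. Since $\mJ$ is invertible, any $\mU$ can be written as $\tU+\mY\mJ^\top$, and then $\norm{\mU-\tU}_{\mK_v}^2\ge\fro{\mY}^2/(1+\eta)$. So for every $\mU$,
\[\Big(\norm{\mU-\tU}_{\mK_v}^2+\sum_i\xi_i\norm{(\mZ+\mU\mR^\top)b_i}_2^2\Big)^{1/2}\ge\frac{\sqrt{g'}}{1+\eta}.\]
By \eqref{eq:tUclose} and the triangle inequality, replacing $\tU$ with $\mU_v$ lowers the left side by at most $\eta\sqrt{g'}$. Using \eqref{eq:increment} for the energy and the triangle inequality for the potential, we conclude that
\begin{equation}\label{eq:boost}
\cE(v+\xi)-\cE(v)\ge(1-4\eta)g',\qquad\Phi(v+\xi)-\Phi(v)\le\cost_{\ell+1}(\xi)\le\alpha g'.
\end{equation}
Each boost step starts with $\cE(v)\le2g$, so there are at most $4g/g'+1=4\rho p^{13}+1$ of them. There are at most $T$ growth steps. This proves the iteration bound.

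\paragraph{Growth steps.} Let $\xi_i=\eta\theta_i(v_i+\nu)$ be the increment, and let
\[y_i:=\norm{(\mZ+\mU_v\mR^\top)b_i}_2,\qquad r_i:=\norm{(\mU'-\mU_v)\mR^\top b_i}_2.\]
For any $\mU$, we have
\[y_i^2\le(1+\eta)\norm{(\mZ+\mU\mR^\top)b_i}_2^2+(1+\eta^{-1})\norm{(\mU-\mU_v)\mR^\top b_i}_2^2.\]
By \eqref{eq:nu}, $\mR^\top\cB(\xi)\mR\preceq\eta\mK_v$. Summing with weights $\xi_i$ and using \eqref{eq:increment} therefore gives
\begin{equation}\label{eq:gain}
\sum_i\xi_iy_i^2\le(1+\eta)\big(\cE(v+\xi)-\cE(v)\big).
\end{equation}
Also $\cB(\xi)\preceq\eta\mP_v$ by \eqref{eq:nu}. Lemma~\ref{lem:prices}(a) and $\pi_i^2\ge\tau^2+p^{-10}\hat c_i^2$ give
\begin{equation}\label{eq:pay}
\Phi(v+\xi)-\Phi(v)\le\sum_i\xi_i\Big(x_i^2+\frac{\tau^2}4+4p^{-11}\hat c_i^2\Big)\le\sum_i\xi_i\Big(x_i^2+\frac{\pi_i^2}4\Big).
\end{equation}

Consider a row with $\xi_i>0$, so that $s_i\ge\pi_i$. If $y_i\ge x_i+\pi_i/2$, its term in the last sum is at most $\xi_iy_i^2$. Otherwise,
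\[s_i\le y_i+r_i-x_i<\pi_i/2+r_i\le s_i/2+r_i.\]
Hence $\pi_i\le s_i\le2r_i$, and $\theta_i\pi_i^2\le s_i\pi_i/\rho\le4r_i^2/\rho$. As $x_i\le p^3\le p^3\pi_i$, the terms of all rows of this second kind add up to at most
\[\frac{8p^6\eta}\rho\sum_i(v_i+\nu)r_i^2\le\frac{8p^6\eta}\rho\norm{\mU'-\mU_v}_{\mK_v}^2\le\frac{8\eta g}{\rho p^6}\le\frac{\eta g}T,\]
where we used \eqref{eq:nu} and \eqref{eq:Uclose}. Combining this with \eqref{eq:gain} and \eqref{eq:pay},
\begin{equation}\label{eq:growth}
\Phi(v+\xi)-\Phi(v)\le(1+\eta)\big(\cE(v+\xi)-\cE(v)\big)+\frac{\eta g}T.
\end{equation}

\paragraph{Primal output.} Summing \eqref{eq:boost} and \eqref{eq:growth} shows that at all times
\begin{equation}\label{eq:invariant}
\Phi(v)\le\frac\alpha{1-4\eta}\cE(v)+2\eta g.
\end{equation}
Suppose Line 5 returns $\lambda v$, where $\lambda=g/\widehat\cE\le1$. By concavity, $\cE(\lambda v)\ge\lambda\cE(v)\ge g$. Moreover,
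\[\cost_\ell(\lambda v)\le\lambda\Phi(v)\le\frac{\alpha g}{(1-4\eta)(1-\eta)}+2\eta g\le(1+10\eta)\alpha g.\]
So $\lambda v$ is a primal solution.

\paragraph{Dual output.} Suppose there are $T$ growth steps, and index their quantities by $t$. Each begins with $\cE(v)\le2g$, and hence with $\Phi(v)\le3g$ by \eqref{eq:invariant}. At these times, $v_i\le12g$ and $g\id\preceq\mP_v\preceq3p^{11}g\id$.

A growth step multiplies $v_i+\nu$ by $1+\eta\theta_{t,i}$, and a boost step does not decrease it. Thus
\[\frac\eta2\sum_t\theta_{t,i}\le\sum_t\log(1+\eta\theta_{t,i})\le\log(12ND+1)+\eta\le p,\]
so $\sum_t\theta_{t,i}\le2p^4$. The matrices $\mP_v$ increase over time, so Lemma~\ref{lem:prices}(b) shows that $\bar c_i:=\max_t\hat c_{t,i}$ satisfies $\norm{\bar c}_\star\le4p^2$.

Let $f_t$ be the vector from Definition~\ref{def:local} for the dual solution returned in growth step $t$. We claim that
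\begin{equation}\label{eq:cases}
\norm{(\mZ+\mU'_t\mR^\top)b_i}_2\le(1+\eta)x_i+2\pi_{t,i}+4\rho\,\pi_{t,i}\theta_{t,i}+f_{t,i}.
\end{equation}
If $\theta_{t,i}<1$, then $s_{t,i}\le\max\{\pi_{t,i},\rho\pi_{t,i}\theta_{t,i}\}$, and \eqref{eq:cases} follows from \eqref{eq:estimates}. If $\theta_{t,i}=1$, it follows from the guarantee of the recursive call, because $4\tau_{\ell+1}\le4\rho\pi_{t,i}$ and
\[\mZ+\mU'\mR^\top=(\mZ+\tU\mR^\top)+\mY(\mR\mJ\mG)^\top.\]

Let $\mU$ be the average of the $\mU'_t$, so $\fro{\mU}\le2\sqrt g$. Average \eqref{eq:cases} over $t$, using $\frac{4\rho}T\sum_t\theta_{t,i}\le2$ and $\pi_{t,i}\le\tau+p^{-5}\bar c_i$. This gives
\[\norm{(\mZ+\mU\mR^\top)b_i}_2\le(1+\eta)x_i+4\tau+f_i,\qquad f:=4p^{-5}\bar c+\frac1T\sum_tf_t.\]
Finally, $\norm{f}_\star\le16p^{-3}+(L-\ell-1)p^{-2}\le(L-\ell)p^{-2}$. So $\mU$ is a dual solution.
\end{proof}

\subsection{Implementing the recursion}\label{ssec:impl}

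Deep calls cannot afford to read all of $\mB$, or to write down the $d\times d$ matrix $\mZ$. We now show that neither is necessary.

\begin{proposition}\label{prop:time}
Given an explicit pair that is admissible at depth $0$, Algorithm~\ref{alg:solve} can be implemented in time $\tO(nd+d^\omega)$ with high probability.
\end{proposition}

\begin{proof}
We preprocess $\mB$ once using Lemma~\ref{lem:tree}. By Proposition~\ref{prop:correct}, the number of iterations in a call is at most
\begin{equation}\label{eq:branch}
\rho p^{14}\le\tfrac12\rho^{\omega-1}\le\tfrac12\rho^2.
\end{equation}
Consider a call at depth $\ell<L$, and let $k=k_\ell$. None of the hidden factors below depends on $\ell$. Since $k=\tO(d)$, a matrix product with one dimension $\tO(d)$ and two dimensions $\tO(k)$ takes time $\tO(dk^{\omega-1})$. We call such a product \emph{small}.

\paragraph{Representation.} The call receives $\mR$ explicitly. In place of $\mZ$, it receives $p^8\rho^{2(L-\ell)}=\tO(k)$ \emph{samples} $z^\top\mZ$, with independent $z\sim\mathcal N(0,\id)$. Each sample is used at most once, so the vectors $z$ behind the unused samples are independent of the execution so far. The matrices $\tU$ and $\mU'$, and any dual output, are represented as $\mZ\mQ$ with an explicit $\mQ\in\R^{d\times k}$. Weights are stored as sparse vectors.

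\paragraph{Support of the weights.} In a growth step, \eqref{eq:centered} and Proposition~\ref{prop:correct} give
\begin{equation}\label{eq:mass}
\sum_i\hat y_i^2\le N\norm{\mZ+\mU'\mR^\top}_{\mM}^2\le4N.
\end{equation}
Only rows with $\hat y_i\ge\tau_\ell$ can have $\theta_i>0$, and there are at most $4N\rho^{-2\ell}$ of these. We claim that $v$ always has at most $2N\rho^{2-2\ell}=\tO(n\rho^{-2\ell})$ nonzeros. Indeed, by downward induction a boost step also adds at most $4N\rho^{-2\ell}$ nonzeros, and the claim follows from \eqref{eq:branch}.

\paragraph{Line 4.} Draw $\mPi$ from Fact~\ref{fact:embed}(b) with dimension $k+1$ and $\zeta=\rho^{-2}/3$. Form $\mS=\mPi\mV^{1/2}\mB$, which has $\tO(k)$ rows. Only the support of $v$ is involved, so this takes time $\tO(nd\rho^{-2\ell}+dk)$.

Each row $z$ of $\mZ$ defines a subspace, spanned by $\mV^{1/2}\mB z$ and the columns of $\mV^{1/2}\mB\mR$. With high probability, $\mPi$ embeds all $d$ of these subspaces. Then, for every $\mU$,
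\[\widetilde F(\mU):=\fro{\mU}^2+\fro{(\mZ+\mU\mR^\top)\mS^\top}^2\]
is within a factor $1\pm\zeta$ of $F_v(\mU)$. Likewise, $\tK:=\id+(\mS\mR)^\top(\mS\mR)$ is spectrally within $1\pm\zeta$ of $\mK_v$. The minimizer of $\widetilde F$ is
\[\tU=\mZ\tQ,\qquad\tQ:=-\mS^\top(\mS\mR)\tK^{-1},\]
and $\norm{\tU-\mU_v}_{\mK_v}^2=F_v(\tU)-\cE(v)\le3\zeta\,\cE(v)$. Let $\mJ\mJ^\top=\tK^{-1}$ be a Cholesky factorization. Then $\norm{\mJ}_2\le1$ and $\mJ^\top\tK\mJ=\id$. Finally, we obtain $\widehat\cE$ from a JL estimate of
\[\widetilde F(\tU)=\fro{\mZ\tQ}^2+\fro{\mZ(\mS^\top+\tQ(\mS\mR)^\top)}^2,\]
using $O(p\eta^{-2})=O(p^7)$ samples. This achieves \eqref{eq:approx} with $O(1)$ small products and $k\times k$ factorizations.

\paragraph{Lines 6--11.} We form $\mR\mJ\mG$ by small products. We convert a batch of $p^8\rho^{2(L-\ell-1)}$ unused samples into samples for the recursive call, by multiplying on the right by $\id+\tQ\mR^\top$. This takes two small products. If the call returns a dual solution represented by $\mQ$, then
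\[\mU'=\mZ\mQ',\qquad\mQ':=\tQ+\big(\mQ+\tQ(\mR^\top\mQ)\big)(\mJ\mG)^\top,\]
which again needs only small products.

\paragraph{Lines 12--15.} Multiplying $O(p^7)$ unused samples by $\id+\mQ'\mR^\top$ and rescaling gives a matrix $\mF$ such that $\hat y_i:=\norm{\mF b_i}_2$ satisfies \eqref{eq:estimates}. By Lemma~\ref{lem:tree} and \eqref{eq:mass}, we can list the rows with $\hat y_i\ge\tau_\ell$ in time $\tO(d+nd\rho^{-2\ell})$.

For the prices, we multiply $\mP_v^{(p-1)/2}$ by a fresh Gaussian matrix with $O(p)$ rows. This takes $\tO(1)$ products of $\mP_v$ with a vector, each in time $\tO(d+nd\rho^{-2\ell})$. The result defines JL estimates of all $\norm{\mP_v^{(p-1)/2}b_i}_2$ and of $\fro{\mP_v^{(p-1)/2}}$, and hence all $\hat c_i$. We evaluate $\hat y_i$ and $\hat c_i$ only for the listed rows, in time $\tO(d)$ each.

\paragraph{Total time.} An iteration consumes at most $p^8+p^8\rho^{2(L-\ell-1)}$ samples, so by \eqref{eq:branch} the supply suffices. Excluding its recursive call, an iteration takes time
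\[\tO\big(nd\rho^{-2\ell}+dk_\ell^{\omega-1}\big)=\tO\big(nd\rho^{-2\ell}+d^\omega\rho^{-(\omega-1)\ell}\big).\]
By \eqref{eq:branch}, there are at most $\rho^{(\omega-1)(\ell+1)}$ iterations at depth $\ell$ in the whole recursion. Since $\omega-1\le2$ and $\rho=\tO(1)$, each of the $L\le p$ depths takes time $\tO(nd+d^\omega)$.
\end{proof}

\section{Near-optimal inner and outer scalings}\label{sec:scalings}

In this section, we reduce inner scaling to $\tO(1)$ local problems and derive Theorem~\ref{thm:intro}. We discard zero rows and rescale the others so that $\norm{a_i}_2=1$, which does not change $\ks$. An optimal $w^\star$, scaled so that $\id\preceq\cM(w^\star)\preceq\ks\id$, has all entries at most $\ks$. Therefore
\begin{equation}\label{eq:crude}
\frac1{\ks}\id\preceq\mA^\top\mA\preceq n\id.
\end{equation}

\subsection{A preliminary rescaling}

We first compute the weights that will ensure \eqref{eq:centered}.

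\begin{lemma}\label{lem:center}
In time $\tO(\nnz(\mA)+d^\omega)$, with high probability, we can compute $h,u\in\R^n_{>0}$ such that $\mH:=\cM(h)$ satisfies the following.
\begin{enumerate}
\item[(a)] $\norm{\mH}_p\le1$ and $\kappa_p(\mH)\le2np^2\ks$.
\item[(b)] $a_i^\top\mH^{-1}a_i\le p^2d\,u_i$ for all $i$, and $\sum_ia_ia_i^\top/u_i\preceq p^2n\mH$.
\item[(c)] $\ip uw\le2p^2\norm{\cM(w)}_2$ for all $w\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $z=\frac1n\mathbf 1$, with no row frozen. In each round, consider
\[\phi_i:=\frac{a_i^\top\cM(z)^{-1}a_i}d+\frac1{nz_i},\qquad\psi_i:=\norm{\mX(\cM(z))a_i}_2^2.\]
Using Fact~\ref{fact:sample} and JL estimates, compute $\hat\phi_i\in[\phi_i,2\phi_i]$ and $\hat\psi_i\in[\psi_i,2\psi_i]$. Freeze each unfrozen row with $\hat\phi_i\le\hat\psi_i$, and record $u_i=\hat\phi_i$ for it. Then multiply $z_i$ by $1+\frac1p$ for each row that is still unfrozen. A round takes time $\tO(\nnz(\mA)+d^\omega)$.

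Rows that grow have $\psi_i\le2\phi_i$, and $\sum_iz_i\phi_i=2$. By Lemma~\ref{lem:prices}(a), a round increases $\norm{\cM(z)}_p$ by at most $16/p$. This norm starts at most $1$, so it stays below $p^2$ for $p^2$ rounds. A row that grew in all these rounds would have $\norm{\cM(z)}_p\ge z_i\ge2^p/n>p^2$. Hence all rows freeze within $p^2$ rounds. We then set $h=z/p^2$.

Item (a) follows from $h\ge\mathbf 1/(np^2)$ and \eqref{eq:crude}. Each $\phi_i$ is nonincreasing as $z$ grows, so its final value is at most $u_i$. This gives (b). Finally, $u_i\le2\psi_i$ in the round in which row $i$ freezes. In every round, $\sum_iw_i\psi_i=\ip{\mX(\cM(z))^2}{\cM(w)}\le\norm{\cM(w)}_2$. Summing over the rounds gives (c).
\end{proof}

\subsection{One descent step}

Call $w\ge0$ \emph{prepared} if it has $\tO(d)$ nonzeros, $\norm{\cM(w)}_p=1$, and $\cM(w)\succeq p^{-28}\mH$.

\begin{lemma}\label{lem:descent}
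Let $w$ be prepared and $\mM=\cM(w)$. In time $\tO(nd+d^\omega)$, with high probability, we can either correctly conclude that $\kappa(\mM)\le(1+\eps)\ks$, or compute a prepared $w'$ with
\[\log\kappa_p(\cM(w'))\le\log\kappa_p(\mM)-p^{-27}.\]
\end{lemma}

\begin{proof}
Since $w$ is sparse, we can form $\mM$ and the integer powers of it used below in time $\tO(d^\omega)$. Compute JL estimates $\lambda_i$ that lie between $1+\frac3p$ and $1+\frac4p$ times $a_i^\top\mM^{p-1}a_i$, and set
\[b_i:=\frac{p^3a_i}{\sqrt{u_i+\lambda_i}},\qquad x_i:=\frac{p^3\sqrt{\lambda_i}}{\sqrt{u_i+\lambda_i}}.\]
Then $x\in[0,p^3]^n$, and
\begin{equation}\label{eq:x}
\big(1+\tfrac3p\big)\,b_i^\top\mM^{p-1}b_i\le x_i^2\le\big(1+\tfrac4p\big)\,b_i^\top\mM^{p-1}b_i.
\end{equation}
Lemma~\ref{lem:center}(b) and $\mM\succeq p^{-28}\mH$ give \eqref{eq:centered}. Let
\[\mZ:=\frac{\mM^{-(p+1)/2}}{\sqrt{\Tr\,\mM^{-p}}},\]
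and let $\mR$ be a Cholesky factor with $\mR\mR^\top=\mM^{-1}$, padded with zeros to $k_0$ columns. We have $\norm{\mZ}_{\mM}=1$, and the pair is admissible at depth $0$. We run $\Solve(0,\mZ,\mR)$ and apply Propositions~\ref{prop:correct} and~\ref{prop:time}.

\paragraph{A dual solution certifies near-optimality.} Suppose $\mU$ is returned, and let $\mY=\mZ+\mU\mR^\top$. The $b_i$ are rescaled rows of $\mA$, so some $v^\star\ge0$ has $\frac1{\ks}\id\preceq\cB(v^\star)\preceq\id$. Consequently,
\[\frac{\fro{\mY}}{\sqrt{\ks}}\le\Big(\sum_iv_i^\star\norm{\mY b_i}_2^2\Big)^{1/2}\le(1+\eta)\norm{x}_\star+4\norm{\mathbf 1}_\star+\frac1p.\]
By \eqref{eq:x} and \eqref{eq:powermean}, $\norm{x}_\star^2\le(1+\frac4p)d^{1/p}$. By Lemma~\ref{lem:center}(c) and \eqref{eq:powermean},
\[\norm{\mathbf 1}_\star^2=p^{-6}\max\{\ip{u+\lambda}z:z\ge0,\ \cM(z)\preceq\id\}\le p^{-6}(2p^2+4).\]
Hence $\fro{\mY}\le(1+O(\frac1p))\,d^{1/(2p)}\sqrt{\ks}$.

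On the other hand, $\kappa_p(\mM)=\norm{\mM^{-1}}_p$. So \eqref{eq:powermean} gives $\fro{\mZ}^2\ge d^{-1/p}\kappa_p(\mM)$, while $\fro{\mU\mR^\top}^2\le4g_0\,\kappa_p(\mM)$. Thus $\fro{\mY}\ge(d^{-1/(2p)}-2p^{-12})\sqrt{\kappa_p(\mM)}$. Comparing the two bounds,
\[\kappa(\mM)\le\kappa_p(\mM)\le\big(1+O(\tfrac1p)\big)d^{2/p}\ks\le(1+\eps)\ks.\]

\paragraph{A primal solution makes progress.} Suppose $v$ is returned. Let $\mD=\cB(v)$ and $\mE=\mM^{-1/2}\mD\mM^{-1/2}$. Substituting $\mY=(\mZ+\mU\mR^\top)\mM^{1/2}$ in the definition of the energy gives
\[g_0\le\cE(v)=\min_{\mY}\Big\{\fro{\mY-\mZ\mM^{1/2}}^2+\Tr(\mY\mE\mY^\top)\Big\}=\frac{\ip{\mM^{-p}}{\id-(\id+\mE)^{-1}}}{\Tr\,\mM^{-p}}.\]
By Fact~\ref{fact:lt} and the inequality $(1+s/p)^{-p}\le(1+s)^{-1}$ for $s\ge0$,
\begin{equation}\label{eq:bottom}
\Tr\big(\mM+\tfrac1p\mD\big)^{-p}\le\ip{\mM^{-p}}{(\id+\mE)^{-1}}\le(1-g_0)\,\Tr\,\mM^{-p}.
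\end{equation}

Next, $\cost_0(v)\le(1+\frac1p)g_0$, where $g_0=p^{-24}$. This implies $\norm{\mD}_p\le2p^{-13}$ and, by \eqref{eq:x}, $\ip{\mM^{p-1}}{\mD}\le(1-\frac1p)g_0$. Expand $(\mM+\frac1p\mD)^p$ into words. As $\norm{\mM}_p=1$, H\"older's inequality bounds the trace of a word with $j$ factors $\mD$ by $\norm{\mD}_p^j$. Hence
\begin{equation}\label{eq:top}
\Tr\big(\mM+\tfrac1p\mD\big)^p\le1+\ip{\mM^{p-1}}{\mD}+\norm{\mD}_p^2\le1+g_0-\tfrac12p^{-25}.
\end{equation}
Together, \eqref{eq:bottom} and \eqref{eq:top} give $\log\kappa_p(\mM+\frac1p\mD)\le\log\kappa_p(\mM)-\frac12p^{-26}$.

The matrix $\mM+\frac1p\mD+p^{-27}\mH$ is an explicit nonnegative combination of the $a_ia_i^\top$. We sparsify it by Fact~\ref{fact:sample} with $\zeta=p^{-27}$, and divide by the Schatten-$p$ norm to obtain $w'$. That norm is at most $2$, so $w'$ is prepared. Adding $p^{-27}\mH$ and sparsifying each raise $\log\kappa_p$ by at most $p^{-27}$. The net decrease is therefore at least $p^{-27}$.
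\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:inner}
Let $\mA\in\R^{n\times d}$ have rank $d$, and let $\eps,\delta\in(0,\frac12)$. There is an algorithm that, with probability at least $1-\delta$, outputs a nonnegative diagonal $\mW$ with $\kappa(\mA^\top\mW\mA)\le(1+\eps)\ks_i(\mA)$ in time
\[(nd+d^\omega)\cdot\poly\Big(\frac1\eps\log\frac{n\ks_i(\mA)}\delta\Big).\]
The algorithm does not need to know $\ks_i(\mA)$.
\end{theorem}

\begin{proof}
We first choose $p$. By \eqref{eq:crude}, $\ks\le\kappa(\mA^\top\mA)\le n\ks$. Fact~\ref{fact:embed}(b) gives a constant-factor spectral approximation $\mS$ of $\mA^\top\mA$ within the stated time, with probability $1-\delta/2$. The number $\Tr(\mS)\Tr(\mS^{-1})$ then determines $\ks$ to within a factor $\poly(n)$. This suffices to set $p$, with $\delta/2$ in place of $\delta$.

Next, we run Lemma~\ref{lem:center}, sparsify $h$ by Fact~\ref{fact:sample}, and normalize. By Lemma~\ref{lem:center}(a), this gives a prepared $w$ with $\log\kappa_p(\cM(w))\le p$. We apply Lemma~\ref{lem:descent} until it certifies the current weights. Since $\log\kappa_p\ge0$, this takes at most $p^{28}+1$ applications. A union bound over them completes the proof.
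\end{proof}

\begin{theorem}\label{thm:outer}
Let $\mK\in\R^{d\times d}$ be positive definite, and let $\eps,\delta\in(0,\frac12)$. There is an algorithm that, with probability at least $1-\delta$, outputs a positive diagonal $\mW$ with $\kappa(\mW^{1/2}\mK\mW^{1/2})\le(1+\eps)\ks_o(\mK)$. It takes time $\tO(d^\omega)$ if $\mK$ is explicit, and $\tO(\nnz(\mA)+d^\omega)$ if $\mK$ is given as $\mA^\top\mA$. Here $\tO$ hides a polynomial in $\eps^{-1}\log(d\ks_o(\mK)/\delta)$.
\end{theorem}

\begin{proof}
As in \cite{JLMST}, we pass to a square factor. If $\mK$ is explicit, compute a Cholesky factorization $\mK=\mC\mC^\top$. The matrices $\mW^{1/2}\mK\mW^{1/2}$ and $\mC^\top\mW\mC$ have the same eigenvalues, so it suffices to apply Theorem~\ref{thm:inner} to $\mC$. The output is positive because it has a finite condition number.

Given $\mA$, Fact~\ref{fact:embed}(b) yields an explicit $\tK$ with $\mK\preceq\tK\preceq(1+\eps)\mK$ in time $\tO(\nnz(\mA)+d^\omega)$. Under any outer scaling, the condition numbers of $\mK$ and $\tK$ differ by a factor of at most $1+\eps$. So a $(1+\eps)$-optimal scaling of $\tK$ is $(1+\eps)^3$-optimal for $\mK$. We adjust $\eps$ and $\delta$ by constant factors.
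\end{proof}

\section{Application to mixed packing and covering}\label{sec:apps}

Inner scaling is the case of a mixed packing and covering SDP in which the two sets of constraint matrices are proportional. Because Theorem~\ref{thm:inner} tolerates a very large $\ks$, we can remove this restriction for rank-one constraints.

\begin{corollary}
Let $y_1,\dots,y_n\in\R^{d_1}$ be nonzero, and let $z_1,\dots,z_n$ span $\R^{d_2}$. Set $d=d_1+d_2$, $r=\max_i\norm{z_i}_2^2/\norm{y_i}_2^2$, and
\[\opt:=\min_{w\ge0}\frac{\lambda_{\max}(\sum_iw_iy_iy_i^\top)}{\lambda_{\min}(\sum_iw_iz_iz_i^\top)}.\]
With probability $1-\delta$, we can find $w\ge0$ whose ratio is at most $(1+\eps)\opt$ in time $(nd+d^\omega)\cdot\poly(\eps^{-1}\log(ndr\,\opt/\delta))$.
\end{corollary}

\begin{proof}
Let $\Lambda^2=rd/\eps$. Let $\mA$ have the rows $(\Lambda y_i,z_i)$ and $(\Lambda y_i,-z_i)$ for each $i$, and the rows $(e_j,0)$ for $j\le d_1$. It has rank $d$.

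Take an optimal $w^\star$. Let $\mP=\sum_iw_i^\star y_iy_i^\top$ and $\mC=\sum_iw_i^\star z_iz_i^\top$, scaled so that $\lambda_{\min}(\mC)=1$. Then
\[1\le\lambda_{\max}(\mC)\le r\,\Tr\,\mP\le rd\,\opt=\eps\Lambda^2\opt.\]
Give weight $w_i^\star/2$ to both rows with index $i$, and weight $1$ to each $(e_j,0)$. The resulting matrix is block diagonal, with blocks $\Lambda^2\mP+\id$ and $\mC$. Hence $\ks_i(\mA)\le(1+\eps)\Lambda^2\opt$.

Conversely, take any inner scaling of $\mA$, and let $w_i$ be the total weight of the two rows with index $i$. The diagonal blocks of the scaled matrix show that its condition number is at least $\Lambda^2$ times the ratio attained by $w$. So Theorem~\ref{thm:inner} yields a ratio of at most $(1+\eps)^2\opt$, and we adjust $\eps$ by a constant factor.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AJK} D.~Adil, S.~Jiang, and R.~Kyng. Acceleration meets inverse maintenance: faster $\ell_\infty$-regression. arXiv:2409.20030.
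\bibitem{ALO} Z.~Allen-Zhu, Y.~T. Lee, and L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. \emph{SODA}, 2016.
\bibitem{BLL} J.~van den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021.
\bibitem{BLSS} J.~van den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.
\bibitem{BH} J.~R. Bunch and J.~E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math. Comp.}, 28, 1974.
\bibitem{CMMP} H.~H. Chin, A.~Madry, G.~L. Miller, and R.~Peng. Runtime guarantees for regression problems. \emph{ITCS}, 2013.
\bibitem{CKMST} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
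\bibitem{Coh} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA}, 2016.
\bibitem{CLM} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DLSW} M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe, and M.~Walter. Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716.
\bibitem{ENV} A.~Ene, T.~D. Nguyen, and A.~Vladu. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.
\bibitem{EV} A.~Ene and A.~Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.
\bibitem{GQUY} W.~Gao, Z.~Qu, M.~Udell, and Y.~Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594.
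\bibitem{JLMSST} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
\bibitem{JLMST} A.~Jambulapati, J.~Li, C.~Musco, A.~Sidford, and K.~Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.
\bibitem{JLT} A.~Jambulapati, J.~Li, and K.~Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. \emph{NeurIPS}, 2020.
\bibitem{JLS} A.~Jambulapati, Y.~P. Liu, and A.~Sidford. Improved iteration complexities for overconstrained $p$-norm regression. arXiv:2111.01848.
\bibitem{JKLPS} H.~Jiang, T.~Kathuria, Y.~T. Lee, S.~Padmanabhan, and Z.~Song. A faster interior point method for semidefinite programming. \emph{FOCS}, 2020.
\bibitem{LT} E.~H. Lieb and W.~E. Thirring. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. \emph{Studies in Mathematical Physics}, 1976.
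\bibitem{Oli} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{QGHYZ} Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye, and Z.~Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.
\bibitem{vdS} A.~van der Sluis. Condition numbers and equilibration of matrices. \emph{Numer. Math.}, 14, 1969.
\bibitem{SZ} Z.~Song and R.~Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657.
\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{Woo} D.~P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.}, 10, 2014.
\bibitem{You} N.~E. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.
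\end{thebibliography}

\appendix
\section{Deferred proof from Section~\ref{sec:prelims}}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Place the rows at the leaves of a balanced binary tree. For a node $I$, let $\mB_I$ consist of the rows below it. We store $\mPi_I\mB_I$, where $\mPi_I$ is a Gaussian matrix with $O(p)$ rows as in Fact~\ref{fact:embed}(a). This takes time $\tO(nd)$.

To answer a query, start at the root and visit the children of a node $I$ whenever $\fro{\mPi_I\mB_I\mF^\top}\ge\tau/2$. At each visited leaf, test $\norm{\mF b_i}_2\ge\tau$ exactly. A visit takes time $\tO(d)$. For a fixed query, with high probability, every $\fro{\mPi_I\mB_I\mF^\top}$ is within a factor $2$ of $\fro{\mB_I\mF^\top}$. In that case the answer is exactly right. Moreover, every expanded node has $\fro{\mB_I\mF^\top}\ge\tau/4$, so at most $16\tau^{-2}\fro{\mB\mF^\top}^2$ nodes are expanded on each level.

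For adaptive queries, consider the execution in which every answer is exact. Its queries are independent of the $\mPi_I$, so with high probability the sketches are accurate for all of them. On this event the real execution coincides with it, by induction on the queries.
\end{proof}

\end{document}
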